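\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{defi}[theo]{Definition}
\newtheorem{assum}[theo]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathsf G}
\newcommand{\mv}{\mathsf v}
\newcommand{\mE}{\mathsf E}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\title[Sharp Hurst thresholds for neuronal networks]{Sharp Hurst thresholds for strong solutions of stochastically perturbed neuronal networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bonaccorsi and Mugnolo showed that the linear cable equation on a finite network, with additive fractional noise in the nodes, has a strong solution in $L^2$ when the Hurst parameter satisfies $H>3/4$. We determine exactly when strong solutions exist in $L^p$, $1\le p<\infty$. The condition is $H>1-\frac1{2p}$ if noise acts in a node with a dynamic condition, and $H>\frac12-\frac1{2p}$ if it acts only in Kirchhoff nodes. At and below the threshold, almost surely, the solution lies outside $W^{2,p}$ at every positive time at which that noise has nonzero intensity. The result holds for compatible $W^{2,2}$ initial data, reaction terms with a Lipschitz constant in $L^2\cap L^p$, nodal drifts with bounded Lipschitz derivative, and smooth intensities which are bounded with all their derivatives. If the intensities in the dynamic nodes depend on the state we assume $H>1/4$; otherwise $H\in(0,1)$ is arbitrary.
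\end{abstract}

\keywords{Diffusion on networks, dynamic boundary conditions, fractional Brownian motion, strong solutions, boundary layers}
\subjclass[2020]{60H15, 35R02, 60G22, 60L20}

\maketitle

\section{Introduction}

We study a parabolic equation on a finite metric graph whose nodes are perturbed by a fractional Brownian motion (fBm) with Hurst parameter $H$. Some nodes, called \emph{active}, carry a dynamic condition. The others, called \emph{passive}, carry a Kirchhoff law. The model is due to Bonaccorsi and Mugnolo \cite{BM}. Their main theorem states that, for linear equations with additive noise and $H>3/4$, the solution is strong: it takes values in the domain of the generator in $L^2$. See \cite[\S3.3]{BM} for noise in the active nodes and \cite[\S4]{BM} for noise in all nodes.

Our main result, Theorem \ref{th:main}, replaces this sufficient condition by a necessary and sufficient one in every $L^p$, $1\le p<\infty$. It covers semilinear equations with multiplicative noise under Assumption \ref{ass}, provided that the Lipschitz constant of the reaction term lies in $L^p$. The threshold is $1-\frac1{2p}$ when noise acts in an active node, and $\frac12-\frac1{2p}$ when it acts in passive nodes only. This has three consequences for the model of \cite{BM}.
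\begin{itemize}
\item For every $H>1/2$ there is a strong solution in $L^p$ for some $p>1$. For $H\le1/2$ the flux into a noisy active node does not exist at any positive time.
\item In $L^2$ the bound $H>3/4$ is optimal for active noise. Already for $H=3/4$ there is almost surely no positive time at which the solution belongs to the domain.
\item For purely passive noise the exact condition in $L^2$ is $H>1/4$.
\end{itemize}
Theorem \ref{th:layer} gives the size of the singularity that prevents strong solvability, with an explicit constant.

The closest later result on strong solutions is that of Addona, Lorenzi and Tessitore \cite[Theorem 3.2]{ALT}. For nonlinear Young equations with an $\eta$-H\"older driver, $\eta>1/2$, they obtain values in the domain when the noise coefficient preserves an interpolation space of order $\alpha>1-\eta$. This is the same balance of exponents as in \cite{BM}, and our sufficient condition for active nodes is its $L^p$ form. The numbers $3/4$ and $1/4$ are also known as sufficient bounds for \emph{mild} solvability with Dirichlet and Neumann fractional noise. See \cite{DPM} and the work of Neam\c tu and Seitz \cite{NS}, where the exponent $1-\frac1{2p}$ occurs as well. The reason for the coincidence is that the time derivative of our solution formally solves such a problem. Mild solutions on graphs with white noise in the vertices are studied in \cite{KS}, and mild solutions of rough parabolic equations in \cite{HN,VF}. To our knowledge the classification itself is new, and so are the failure of regularity at all times, including the critical case, and the boundary layer law.

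We do not use the semigroup of the network. As in \cite{MMU}, we split off the heat potential of the boundary values. The system then becomes a finite-dimensional equation for the nodal values with a memory term of order $1/2$. Near a node, the rescaled second derivative of the solution is close to a stationary Gaussian process in the logarithm of the distance, multiplied by a random amplitude. The probability that this process is small on $m$ consecutive scales beats any prescribed exponential rate in $m$. This excludes exceptional times.

Section \ref{sec:model} describes the model and the noise. Section \ref{sec:nodal} contains the reduction to the nodes, the construction of weak solutions and the main theorem. Section \ref{sec:layer} deals with the behaviour near the nodes.

\section{The biological model}\label{sec:model}

In the interpretation of \cite{BM}, the edges are dendritic fibres, the active nodes are somata, and the passive nodes are synapses or branching points. The unknown is the membrane potential. We let the membrane currents and the strength of the random input depend on this potential.

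\subsection{The equations}

Let $\G$ be a finite metric graph with edges of length one and vertices $\mv_1,\dots,\mv_n$. The node $\mv_i$ is active if $i\le n_0$ and passive if $i>n_0$. Let $\mE_i$ be the set of edge ends at $\mv_i$, and assume $d_i:=|\mE_i|\ge1$. For $e\in\mE_i$ we write $u_e(x)$, $x\in[0,1]$, for the restriction of $u$ to the corresponding edge, parametrized from that end. The space $W^{2,p}(\G)$ consists of the continuous functions on $\G$ that are of class $W^{2,p}$ on each edge. On it we define
\[
K_iu=\sum_{e\in\mE_i}u_e'(0).
\]
Fix $T>0$ and put $q_i(t)=u(t,\mv_i)$. We consider the real-valued system
\begin{equation}\label{eq:sys}
\begin{cases}
\partial_tu=u''+f(x,u)&\text{on the edges},\\
\mathrm dq_i=\big(K_iu+g_i(q)\big)\dd t+c_i(q)\cdot\mathrm dZ,& i\le n_0,\\
0=K_iu+g_i(q)+c_i(q)\cdot Z,& i>n_0,\\
u(0)=u_0,
\end{cases}
\end{equation}
where $Z$ is an $N$-dimensional fBm. We denote by $q_0$ the vector of nodal values of $u_0$. The following is assumed throughout.

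\begin{assum}\label{ass}
\leavevmode
\begin{enumerate}
\item The function $f$ is measurable, and there is $\ell\in L^2(\G)$ with $|f(x,0)|\le\ell(x)$ and $|f(x,r)-f(x,r')|\le\ell(x)|r-r'|$.
\item The map $g:\R^n\to\R^n$ has a bounded and Lipschitz derivative. The maps $c_i:\R^n\to\R^N$ are smooth, and bounded together with all their derivatives.
\item $u_0\in W^{2,2}(\G)$, and $K_iu_0+g_i(q_0)=0$ for $i>n_0$.
\item Either $H\in(\frac14,1)$, or $H\in(0,1)$ and $c_1,\dots,c_{n_0}$ are constant.
\end{enumerate}
\end{assum}

The model of \cite{BM}, with real coefficients and square integrable potentials $p_j$, is the case $f(x,u)=-p_j(x)u$, $g(q)=-Bq$, with constant $c_i$. Our sign of $K_i$ is the one produced by the sesquilinear form of \cite[\S3]{BM}. In that case (3) says that the initial value lies in the domain of the generator.

\subsection{Fractional Brownian motion}

We write $w_{st}=w(t)-w(s)$ for the increments of a path. The components of $Z$ are independent centred Gaussian processes which vanish at $0$ and whose increments have variance $|t-s|^{2H}$. After enlarging the probability space we may assume that $Z$ is defined on all of $\R$. The spectral density of each component is
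\begin{equation}\label{eq:spec}
\frac{C_H}{2\pi}|\omega|^{-1-2H},\qquad C_H=\Gamma(2H+1)\sin(\pi H).
\end{equation}

Constants denoted by $C$ may depend on the sample path. Almost surely, for all $0<\alpha<H<\zeta$,
\begin{equation}\label{eq:Z}
|Z_{st}|\le C|t-s|^\alpha(1+|s|+|t|)^{\zeta-\alpha},\qquad s,t\in\R.
\end{equation}
Indeed, let $A_l$ be the $\alpha$-H\"older seminorm of $Z$ on $[-2^l,2^l]$. Self-similarity gives $\E A_l=2^{l(H-\alpha)}\E A_0<\infty$, so $\sum_{l\ge0}2^{-l(\zeta-\alpha)}A_l<\infty$ almost surely.

Let $\sigma(q)$ be the $n\times N$ matrix whose $i$-th row is $c_i(q)$ for $i\le n_0$ and zero for $i>n_0$. Let $\phi_{st}$ be the solution flow of $\mathrm dq=\sigma(q)\dd Z$, and put $\psi_{st}=\phi_{st}-\mathrm{id}$. For constant $\sigma$ this means $\psi_{st}=\sigma Z_{st}$. Otherwise the equation is understood in Young's sense if $H>1/2$, and with respect to the canonical geometric rough path over $Z$, see \cite{CQ}, if $1/4<H\le1/2$. We use the following known facts.

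\begin{prop}[{\cite[Chapters 10, 11 and 15]{FV}}]\label{pr:flow}
Almost surely, the following hold for all $\alpha\in(0,H)$ and $0\le s\le r\le t\le T$.
\begin{enumerate}
\item The maps $\phi_{st}$ are smooth diffeomorphisms, $\phi_{rt}\circ\phi_{sr}=\phi_{st}$, and $(t,z)\mapsto(D\phi_{0t}(z))^{-1}$ is bounded and continuous.
\item $\sum_{j=0}^2\|D^j\psi_{st}\|_\infty\le C|t-s|^\alpha$ and $\|\psi_{st}-\sigma(\cdot)Z_{st}\|_\infty\le C|t-s|^{2\alpha}$.
\item The passive components of $\psi_{st}$ vanish, and $\psi_{st}(z)=0$ if $\sigma(z)=0$.
\end{enumerate}
\end{prop}

The first bound in (2) is the basic H\"older estimate for the equation solved by $(\phi,D\phi,D^2\phi)$, whose last two components are uniformly bounded. The second follows from the Euler estimate.

\subsection{Pathwise equations driven by fBm}

We denote by $[w]_{\alpha,I}$ the $\alpha$-H\"older seminorm on an interval $I$, also for functions of two times, and we put $[w]_{\alpha,t}=[w]_{\alpha,[0,t]}$. The space $C_0^\alpha$ consists of the $\alpha$-H\"older paths on $[0,T]$ that vanish at $0$.

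Let $q$ and $h$ be continuous paths in $\R^n$. Following Davie \cite{Da}, with the flow in place of its Taylor expansion (compare \cite{Ba}), we say that
\begin{equation}\label{eq:rde}
\mathrm dq=\sigma(q)\dd Z+\mathrm dh,\qquad q(0)=q_0,
\end{equation}
holds if $q(0)=q_0$ and, for some $\varepsilon>0$ and uniformly in $0\le s\le t\le T$,
\begin{equation}\label{eq:davie}
R_{st}:=q_{st}-\psi_{st}(q(s))-h_{st}=O(|t-s|^{1+\varepsilon}).
\end{equation}
For constant $\sigma$ this is the usual integral equation. If $H>1/2$ and $q$ is H\"older continuous of order larger than $1-H$, it is the integral equation in Young's sense.

\begin{lemma}\label{le:rde}
Let $0<\alpha<\min(H,\frac12)$ and $\frac12<\beta<1$. If $\sigma$ is not constant, assume $\alpha+\beta>1$. Then for each $h\in C^\beta_0$ equation \eqref{eq:rde} has exactly one solution. Uniformly in $t\le T$,
\[
[q]_{\alpha,t}\le C(1+[h]_{\beta,t}),\qquad [q-\tilde q]_{\alpha,t}\le C_A[h-\tilde h]_{\beta,t},
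\]
where $\tilde q$ corresponds to $\tilde h$ and $[h]_{\beta,t},[\tilde h]_{\beta,t}\le A$.
\end{lemma}

\begin{proof}
For constant $\sigma$ we have $q=q_0+\sigma Z+h$. In the other case we use the sewing argument of \cite{Gu} in the following form. Suppose that $R_{st}=O(|t-s|^{1+\varepsilon})$ and $|R_{st}-R_{sr}-R_{rt}|\le B|t-s|^{\alpha+\beta}$ for $s\le r\le t$ in $I$. Then repeated bisection gives
\[
|R_{st}|\le(1-2^{1-\alpha-\beta})^{-1}B|t-s|^{\alpha+\beta}\quad\text{on }I.
\]
We omit the final time from the seminorms.

Let $q$ be a solution and put $w_{sr}=h_{sr}+R_{sr}=q(r)-\phi_{sr}(q(s))$. The flow property gives
\begin{equation}\label{eq:defect}
R_{st}-R_{sr}-R_{rt}=\psi_{rt}(q(r))-\psi_{rt}(q(r)-w_{sr}).
\end{equation}
Hence $|R_{st}|\le C([h]_\beta+[R]_{\beta,I})|t-s|^{\alpha+\beta}$ on $I$. The seminorm $[R]_{\beta,I}$ is finite, so it can be absorbed when $|I|\le\delta_0$, with $\delta_0$ independent of $h$. Therefore
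\begin{equation}\label{eq:apriori}
|R_{st}|\le C[h]_\beta|t-s|^{\alpha+\beta}\qquad\text{for }t-s\le\delta_0.
\end{equation}
This proves the first estimate.

For two solutions put $\Delta=q-\tilde q$. The right-hand sides of \eqref{eq:defect} differ by at most
\[
C|t-r|^\alpha\big(|w_{sr}-\tilde w_{sr}|+|\tilde w_{sr}|\,|\Delta(r)|\big).
\]
The same argument gives $[R-\tilde R]_{\beta,I}\le C_A([h-\tilde h]_\beta+\sup_I|\Delta|)$ on short intervals $I$. By the definition of $R$,
\[
[\Delta]_{\alpha,I}\le C_A\big([h-\tilde h]_\beta+|\Delta(\min I)|+|I|^\alpha[\Delta]_{\alpha,I}\big).
\]
We absorb the last term and iterate over finitely many intervals. This gives the second estimate and uniqueness.

For existence we first take $h$ smooth and use the flow transformation, as in \cite{RS}. Peano's theorem gives a solution of $\dot z=(D\phi_{0t}(z))^{-1}\dot h$ with $z(0)=q_0$. For $q(t)=\phi_{0t}(z(t))$ we find
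\[
q(t)-\phi_{st}(q(s))=\phi_{0t}(z(t))-\phi_{0t}(z(s))=\int_s^tD\phi_{rt}(q(r))\dot h(r)\dd r,
\]
so $R_{st}=O(|t-s|^{1+\alpha})$. A general $h$ is a uniform limit of smooth paths with bounded $\beta$-seminorms. A subsequence of the corresponding solutions converges uniformly, and \eqref{eq:apriori} passes to the limit.
\end{proof}

\section{The nodal formulation}\label{sec:nodal}

We begin with some facts on the heat equation in an interval. For $t>0$ put
\[
k_1(t,x)=\frac{e^{-x^2/4t}}{\sqrt{\pi t}},\qquad k_2(t,x)=\frac x{2t}k_1(t,x).
\]
For $x>0$ the Laplace transform of $k_\nu(\cdot,x)$ is $\lambda^{\nu/2-1}e^{-x\sqrt\lambda}$. The symbol $*$ denotes convolution in time over $[0,t]$. The operator $Jw=k_1(\cdot,0)*w$ is the integral of order $1/2$. It satisfies $J^2w=\int_0^\cdot w$ and is therefore injective.

Let $S(t)$ be the heat semigroup with Dirichlet conditions on every edge. The Poisson kernel of $(0,1)$ is
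\begin{equation}\label{eq:P}
P(t,x)=\sum_{l\in\mathbb Z}k_2(t,x+2l)=2\sum_{l\ge1}l\pi\sin(l\pi x)e^{-l^2\pi^2t}.
\end{equation}
It is nonnegative, and $\int_0^\infty P(t,x)\dd t=1-x$ for $0<x<1$. Let $y$ be a continuous path in $\R^n$ with $y(0)=0$. On an edge running from $\mv_i$ to $\mv_j$ we set
\[
(\mathcal Py)_e(t,x)=(P(\cdot,x)*y_i)(t)+(P(\cdot,1-x)*y_j)(t).
\]
This function solves the heat equation in the open edges and extends continuously to $[0,T]\times\G$ with nodal values $y$. H\"older seminorms of functions on $[0,T]\times\G$ always refer to time, with values in $C(\G)$. Extending $y$ by zero to negative times, we see that
\begin{equation}\label{eq:Pbound}
[\mathcal Py]_{\alpha,t}\le[y]_{\alpha,t}.
\end{equation}

The next lemma is a version of the classical Hardy--Littlewood estimate for fractional integrals.

\begin{lemma}\label{le:conv}
Let $0<\mu<1$. Let $\Lambda(t)$, $t>0$, be a $C^1$ family of bounded operators between two Banach spaces with $\|\Lambda(t)\|+t\|\Lambda'(t)\|\le Ct^{\mu-1}$. Then convolution with $\Lambda$ is bounded from $C([0,T])$ to $C_0^\mu$. For $0<\gamma<1$ it is bounded from $C_0^\gamma$ to $C_0^{\gamma+\mu}$ if $\gamma+\mu<1$, and to the Lipschitz paths if $\gamma+\mu>1$. The same bounds hold on $[0,t]$, uniformly in $t\le T$.
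\end{lemma}

\begin{proof}
Extend $\Lambda$ and the given path $w$ by zero to negative times. Then $\|w(t-s)-w(t)\|\le A\min(|s|,T)^\gamma$, where $\gamma=0$ in the first case. Since $\int_r^{r+\delta}\Lambda\to0$ as $r\to\infty$,
\[
(\Lambda*w)_{t,t+\delta}=\int_{-\delta}^\infty\big(\Lambda(s+\delta)-\Lambda(s)\big)\big(w(t-s)-w(t)\big)\dd s.
\]
The range $|s|<\delta$ contributes at most $CA\delta^{\mu+\gamma}$. The rest contributes at most
\[
CA\delta\int_\delta^\infty s^{\mu-2}\min(s,T)^\gamma\dd s\le CA\delta^{\min(\mu+\gamma,1)}.\qedhere
\]
\end{proof}

The lemma applies to $J$ with $\mu=\frac12$, and to $S(t):L^2(\G)\to C(\G)$ with $\mu=\frac34$. It also applies to the functional $\langle P(t,\cdot),\cdot\rangle$ on $L^r(0,1)$, $2\le r<\infty$, with $\mu=\frac12-\frac1{2r}$. For the last claim use the first series in \eqref{eq:P} and scaling when $t\le1$, and the second series when $t\ge1$.

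\subsection{Weak and strong solutions}

All notions of solution are pathwise. We write $f(u)$ for $f(\cdot,u(\cdot))$.

\begin{defi}
A function $u\in C([0,T]\times\G)$ with $u(0)=u_0$ is a \emph{weak solution} of \eqref{eq:sys} if $U(t)=\int_0^tu(s)\dd s$ belongs to $W^{2,2}(\G)$ for all $t$, and
\begin{itemize}
\item[(W1)] $u(t)=u_0+U''(t)+\int_0^tf(u(s))\dd s$ for all $t$;
\item[(W2)] $K_iU(t)+\int_0^t\big(g_i(q)+c_i(q)\cdot Z\big)\dd s=0$ for all $t$ and $i>n_0$;
\item[(W3)] $q$ solves \eqref{eq:rde} with $h_i(t)=K_iU(t)+\int_0^tg_i(q)\dd s$ for $i\le n_0$, and $h_i=q_i-q_i(0)$ for $i>n_0$.
\end{itemize}
\end{defi}

The passive components of (W3) hold automatically.

\begin{defi}
A weak solution is \emph{strong in $L^p$} if $u(t)\in W^{2,p}(\G)$ for almost every $t$ and $\int_0^T\|u''(t)\|_{L^p}^2\dd t<\infty$.
\end{defi}

For a strong solution, $U''(t)=\int_0^tu''\dd s$ and $K_iU(t)=\int_0^tK_iu\dd s$. Every term in \eqref{eq:sys} then has its literal meaning, and the Kirchhoff law holds for almost every $t$. For the linear model and $p=2$ this is the notion of strong solution used in \cite{BM}.

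Given $u\in C([0,T]\times\G)$ with $u(0)=u_0$, we put
\begin{gather*}
y=q-q_0,\qquad F=u_0''+f(u),\qquad V=S*F,\\
Q_i(t)=\sum_{e\in\mE_i}\int_0^t\langle P(t-s,\cdot),F_e(s)\rangle\dd s,\\
b_i=K_iu_0+g_i(q)+\mathbf 1_{\{i>n_0\}}\,c_i(q)\cdot Z.
\end{gather*}

\begin{prop}\label{pr:red}
There is a smooth $n\times n$ matrix function $\rho$ on $[0,\infty)$, depending only on $\G$, with the following property. Put $M_i=b_i+(\rho*y)_i+Q_i$ and
\begin{equation}\label{eq:h}
h[u]_i=\begin{cases}-d_iJy_i+J^2M_i,&i\le n_0,\\ d_i^{-1}JM_i,&i>n_0.\end{cases}
\end{equation}
Then $u$ is a weak solution if and only if
\begin{equation}\label{eq:rep}
u=u_0+\mathcal Py+V
\end{equation}
and $q$ solves \eqref{eq:rde} with $h=h[u]$.
\end{prop}

\begin{proof}
Consider $w=u_e-(u_0)_e$ on an edge from $\mv_i$ to $\mv_j$. If (W1) holds, the coefficients $w_l=\langle w,\sin(l\pi\cdot)\rangle$ satisfy
\[
\dot w_l=-l^2\pi^2w_l+l\pi\big(y_i-(-1)^ly_j\big)+\langle F_e,\sin(l\pi\cdot)\rangle,\qquad w_l(0)=0.
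\]
By \eqref{eq:P} this gives \eqref{eq:rep}. Conversely, \eqref{eq:rep} implies $\partial_tw=w''+F_e$ in the sense of distributions. Integration in time then gives $U(t)\in W^{2,2}(\G)$ and (W1).

Assume \eqref{eq:rep}, extend $y$ and $F$ as constants after time $T$, and take Laplace transforms. Solving $\lambda\hat w-\hat w''=\hat F_e$ with boundary values $\hat y_i,\hat y_j$, we obtain
\[
\hat w'(0)=-\sqrt\lambda\coth(\sqrt\lambda)\,\hat y_i+\frac{\sqrt\lambda}{\sinh\sqrt\lambda}\,\hat y_j+\langle\hat P,\hat F_e\rangle.
\]
The coefficients have the expansions
\begin{align*}
\sqrt\lambda\coth\sqrt\lambda&=\sqrt\lambda+2\sum_{l\ge1}\sqrt\lambda\,e^{-2l\sqrt\lambda},\\
\frac{\sqrt\lambda}{\sinh\sqrt\lambda}&=2\sum_{l\ge1}\sqrt\lambda\,e^{-(2l-1)\sqrt\lambda}.
\end{align*}
Since $\sqrt\lambda\,e^{-l\sqrt\lambda}$ is the transform of $\partial_tk_1(\cdot,l)$, both series are transforms of functions that are smooth on $[0,\infty)$. We divide by $\lambda$, sum over $\mE_i$, and collect these functions in $\rho$. This gives
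\[
K_iU=-d_iJy_i+J^2\big(K_iu_0+(\rho*y)_i+Q_i\big).
\]
So the active components of the path $h$ in (W3) are those of $h[u]$. Moreover (W2) reads $J(JM_i-d_iy_i)=0$, that is, $y_i=h[u]_i$ for $i>n_0$. By Proposition \ref{pr:flow}(3) these identities are equivalent to the passive components of \eqref{eq:davie} with $h=h[u]$.
\end{proof}

\subsection{Existence of weak solutions}

We fix $\gamma=\frac14$ if $H>\frac14$, and $\gamma=H/2$ otherwise. We put $\beta=\gamma+\frac12$.

\begin{theo}\label{th:weak}
Almost surely, \eqref{eq:sys} has exactly one weak solution. It is adapted to the filtration of $Z$, and it satisfies $[u]_{\gamma,T}<\infty$ and $h[u]\in C_0^\beta$.
\end{theo}

\begin{proof}
Choose $\alpha$ with $\gamma<\alpha<\min(H,\frac12)$. If $H>\frac14$ then $\alpha+\beta>1$, so Lemma \ref{le:rde} applies in all cases.

Let $u(0)=u_0$ and $[u]_{\gamma,T}<\infty$. By Assumption \ref{ass} and Lemma \ref{le:conv}, each of
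\[
\sup_{s\le t}\|F(s)\|_{L^2},\qquad[V]_{3/4,t},\qquad[Q]_{1/4,t},\qquad[\rho*y]_{1,t},\qquad[b]_{\gamma,t}
\]
is at most $C(1+[u]_{\gamma,t})$. Assumption \ref{ass}(3) gives $M_i(0)=0$ for $i>n_0$. Hence $[h[u]]_{\beta,t}\le C(1+[u]_{\gamma,t})$. Since $Dg$ and $Dc_i$ are Lipschitz, the differences of all these objects for two functions $u,\tilde u$ are bounded by $C_A[u-\tilde u]_{\gamma,t}$ when $[u]_{\gamma,t},[\tilde u]_{\gamma,t}\le A$.

Let $\bar q$ solve \eqref{eq:rde} with $h=h[u]$, and define
\[
\Phi u=u_0+\mathcal P(\bar q-q_0)+V.
\]
The nodal values of $\Phi u$ are $\bar q$. By Proposition \ref{pr:red}, the fixed points of $\Phi$ are exactly the weak solutions with $[u]_{\gamma,T}<\infty$. Lemma \ref{le:rde} and \eqref{eq:Pbound} give
\begin{equation}\label{eq:Phi}
[\Phi u]_{\alpha,t}\le C(1+[u]_{\gamma,t}),\qquad[\Phi u-\Phi\tilde u]_{\alpha,t}\le C_A[u-\tilde u]_{\gamma,t}.
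\end{equation}

Put $r=1/(\alpha-\gamma)$. Every $\alpha$-H\"older path $w$ satisfies
\begin{equation}\label{eq:gron}
[w]_{\gamma,t}^r\le C\int_0^t[w]_{\alpha,s}^r\dd s.
\end{equation}
To see this, call the integral $B$, take $s<s'\le t$, and put $s_l=s'-2^{-l}(s'-s)$. By monotonicity, $(s'-s_{l+1})[w]^r_{\alpha,s_{l+1}}\le B$. Hence $\|w_{s_ls_{l+1}}\|\le B^{1/r}(2^{-l-1}(s'-s))^\gamma$, and we sum over $l\ge0$.

Let $u^0\equiv u_0$ and $u^{l+1}=\Phi u^l$. By \eqref{eq:Phi}, \eqref{eq:gron} and induction, $[u^l]_{\gamma,t}^r\le e^{Ct}-1$. We may therefore use a single constant $C_A$ for all iterates, and we obtain $[u^{l+1}-u^l]_{\gamma,T}^r\le C^{l+1}/l!$. The iterates converge to a fixed point. It is adapted because $\Phi$ is non-anticipating. The same estimates and Gronwall's lemma show that the fixed point is unique.

Finally, let $u$ be any weak solution. Then $y$ and $M$ are continuous, so $h[u]\in C_0^{1/2}$. Now \eqref{eq:davie} gives $y\in C_0^\alpha$, and \eqref{eq:rep} gives $[u]_{\gamma,T}<\infty$. Thus $u$ is the fixed point.
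\end{proof}

\subsection{Existence and non-existence of strong solutions}

From now on $u$ is the weak solution. We put
\[
\nu_i=\begin{cases}2,&i\le n_0,\\1,&i>n_0,\end{cases}\qquad\qquad\theta_i=\nu_i-2H.
\]
The \emph{amplitude} of the noise in an active node is $a_i(t)=c_i(q(t))$. In a passive node it is
\[
a_i=\frac1{d_i}\Big(c_i(q)+\sum_{j\le n_0}\big(\partial_jg_i(q)+\partial_jc_i(q)\cdot Z\big)\,c_j(q)\Big).
\]
The sum accounts for the noise transmitted from the active nodes by the non-local coupling. We call $\mv_i$ \emph{noisy} if $c_i(q(t))\neq0$ for some $t\in[0,T]$, and we define
\[
H_p=\begin{cases}
1-\frac1{2p}&\text{if some active node is noisy},\\[2pt]
\frac12-\frac1{2p}&\text{if some passive node is noisy, but no active one},\\[2pt]
0&\text{if no node is noisy}.
\end{cases}
\]
For state-dependent intensities $H_p$ may be random.

\begin{theo}\label{th:main}
Let Assumption \ref{ass} hold, let $1\le p<\infty$, and assume also $\ell\in L^p(\G)$. Almost surely, $u$ is strong in $L^p$ if and only if $H>H_p$. More precisely, the following hold on one event of probability one.
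\begin{enumerate}
\item If $H>H_p$, then $u(t)\in W^{2,p}(\G)$ and $\|u''(t)\|_{L^p}\le Ct^{-1/4}$ for every $t\in(0,T]$.
\item If $\theta_ip\ge1$, then $u_e''(t)\notin L^p(0,\frac12)$ for every $e\in\mE_i$ and every $t\in(0,T]$ with $a_i(t)\ne0$.
\item If $H\le\frac12$ and $\mv_i$ is active, then for every $t\in(0,T]$ with $a_i(t)\neq0$ the flux $\sum_{e\in\mE_i}u_e'(t,x)$ has no finite limit as $x\to0$.
\end{enumerate}
\end{theo}

For additive noise, and in particular for the model of \cite{BM}, the theorem takes the following form.

\begin{cor}
In the setting of Theorem \ref{th:main}, let the $c_i$ be constant and not all zero. Then $H_p=1-\frac1{2p}$ if $c_i\ne0$ for some $i\le n_0$, and $H_p=\frac12-\frac1{2p}$ otherwise. Almost surely, $u(t)\in W^{2,p}(\G)$ for all $t\in(0,T]$ if $H>H_p$, and for no $t\in(0,T]$ if $H\le H_p$.
\end{cor}

The proof of the theorem needs three lemmas.

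\subsection*{Boundary layers}

For $\nu\in\{1,2\}$ put $\chi_\nu(r)=\partial_rk_\nu(r,1)$. Then $|\chi_\nu(r)|\le C(1+r)^{-1-\nu/2}$ and $\int_0^\infty\chi_\nu=0$. For a path $w$ on $(-\infty,T]$ and $x>0$ define
\begin{align*}
L_\nu w(t,x)&=\int_0^\infty\partial_sk_\nu(s,x)\big(w(t-s)-w(t)\big)\dd s\\
&=x^{-\nu}\int_0^\infty\chi_\nu(r)\big(w(t-x^2r)-w(t)\big)\dd r.
\end{align*}
Paths given only on $[0,T]$ and vanishing at $0$ are extended by zero. For them $L_\nu w=\partial_t(k_\nu*w)$. If $0<\zeta<\nu/2$, then
\begin{equation}\label{eq:L}
|L_\nu w(t,x)|\le Cx^{2\zeta-\nu}\,\sup_{s>0}s^{-\zeta}|w(t-s)-w(t)|.
\end{equation}

We put $\xi_i=y_i$ for $i\le n_0$ and $\xi_i=b_i/d_i$ for $i>n_0$. In both cases $\xi_i(0)=0$.

\begin{lemma}\label{le:dec}
Let $\ell\in L^r(\G)$ with $2\le r<\infty$. For $t\in(0,T]$ the function $u(t)$ is locally of class $W^{2,2}$ in the open edges, and
\[
\|u_e''(t)-L_{\nu_i}\xi_i(t,\cdot)\|_{L^r(0,1/2)}\le Ct^{-1/4},\qquad e\in\mE_i.
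\]
\end{lemma}

\begin{proof}
By Theorem \ref{th:weak}, $\|F(t)-F(s)\|_{L^r}\le C|t-s|^\gamma$. For an analytic semigroup and a H\"older continuous right-hand side, the convolution is a classical solution for $t>0$ \cite[\S4.3]{Lu}. Thus $V(t)\in W^{2,2}(\G)$, $V''=\partial_tV-F$, and
\[
\partial_tV(t)=S(t)F(t)+\int_0^tS'(s)\big(F(t-s)-F(t)\big)\dd s.
\]
Since $\|S(t)\|_{L^2\to L^r}\le Ct^{-1/4}$ and $\|S'(s)\|_{L^r\to L^r}\le C/s$, we get $\|\partial_tV(t)\|_{L^r}\le Ct^{-1/4}$. By \eqref{eq:rep},
\[
u''=\partial_t\mathcal Py+\partial_tV-f(u),
\]
and $f(u)$ is bounded in $L^r$. The kernels $P(t,x)-k_2(t,x)$ and $P(t,1-x)$ are smooth on $[0,T]\times[0,\frac12]$. Hence $\partial_t(\mathcal Py)_e-L_2y_i$ is bounded there. This proves the lemma for active nodes.

In a passive node $y_i=d_i^{-1}JM_i$. Since $Jk_2(\cdot,x)=k_1(\cdot,x)$, we have $L_2y_i=d_i^{-1}L_1M_i$. It remains to estimate $L_1$ of $(\rho*y)_i+Q_i$. Split $Q_i=Q_i^0+Q_i^1$ according to $F=F(0)+(F-F(0))$.

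The path $w=(\rho*y)_i+Q_i^0$ is absolutely continuous, and $|\dot w(s)|\le Cs^{-3/4}$ because $\|P(s,\cdot)\|_{L^2}\le Cs^{-3/4}$. Therefore
\[
|L_1w(t,x)|=|(k_1(\cdot,x)*\dot w)(t)|\le C\int_0^t(t-s)^{-1/2}s^{-3/4}\dd s\le Ct^{-1/4}.
\]
Next take $0<\varepsilon<\min(\gamma,\frac1{2r})$. Lemma \ref{le:conv} gives $Q_i^1\in C_0^{1/2-1/(2r)+\varepsilon}$. By \eqref{eq:L}, $|L_1Q_i^1(t,x)|\le Cx^{2\varepsilon-1/r}$, and this function belongs to $L^r(0,\frac12)$.
\end{proof}

\begin{lemma}\label{le:nodes}
\leavevmode
\begin{enumerate}
\item If $\theta_i>0$, there is $\zeta\in(H,\nu_i/2)$ such that
\[
|(\xi_i)_{st}-a_i(t)\cdot Z_{st}|\le C|t-s|^\zeta,\qquad0\le s\le t\le T.
\]
\item For every $i$ and every $0<\alpha<\min(H,\nu_i/2)$ we have $\xi_i\in C_0^\alpha$.
\item If no active node is noisy, then $y\in C_0^\beta$, and $\xi_i$ is Lipschitz for $i\le n_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
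Write $h=h[u]\in C_0^\beta$ and take any $\alpha\in(H/2,H)$. By \eqref{eq:davie} and Proposition \ref{pr:flow}(2), $y\in C_0^{\min(\alpha,\beta)}$. Both $2\alpha$ and $\alpha+\beta$ exceed $H$. Hence, for some $\zeta>H$,
\begin{equation}\label{eq:exp}
q_{st}=\sigma(q(t))Z_{st}+h_{st}+O(|t-s|^\zeta).
\end{equation}
We are free to decrease $\zeta$ towards $H$. If $H\le\frac12$ then $\beta>H$, and $h_{st}$ can be included in the remainder. If $H>\frac12$ then $y$ is H\"older continuous of some order larger than $\frac12$. By Lemma \ref{le:conv} and \eqref{eq:h}, $h_i$ is then Lipschitz for $i\le n_0$. This proves (1) for active nodes.

In a passive node, $\theta_i>0$ means $H<\frac12$. We expand $(q,z)\mapsto g_i(q)+c_i(q)\cdot z$ to first order at $(q(t),Z(t))$. The error is $O(|t-s|^{2\alpha})$, and inserting \eqref{eq:exp} gives (1).

Assertion (2) follows from (1) for active nodes. For passive nodes it follows from the H\"older continuity of $q$ and $Z$.

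In case (3) we have $\psi_{st}(q(s))=0$ by Proposition \ref{pr:flow}(3). Then \eqref{eq:davie} forces $y=h\in C_0^\beta$. Since $\beta>\frac12$, the active components of $h$ are Lipschitz, as above.
\end{proof}

\subsection*{A stationary Gaussian process}

Fix $\nu\in\{1,2\}$ with $\theta:=\nu-2H>0$. Using the two-sided process $Z$, we define a transform of Lamperti type \cite{La}:
\[
X_t(\tau)=x^\theta L_\nu Z(t,x),\qquad x=e^{-\tau}.
\]
By \eqref{eq:Z} the defining integral converges. For $\alpha\in(0,H)$, $\tau\ge0$ and $t,t'\in[0,T]$ the same bound gives
\begin{equation}\label{eq:Xcont}
|X_t(\tau)|\le Ce^{2H\tau},\qquad|X_t(\tau)-X_{t'}(\tau)|\le Ce^{2H\tau}|t-t'|^\alpha.
\end{equation}

The Fourier transform of $\partial_sk_\nu(\cdot,x)$ is $(\mathrm i\omega)^{\nu/2}e^{-x\sqrt{\mathrm i\omega}}$. Let $a\in\R^N$ be a unit vector, and put $x'=e^{-\tau'}$ and $z=xe^{\mathrm i\pi/4}+x'e^{-\mathrm i\pi/4}$. Then \eqref{eq:spec} yields
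\begin{align*}
\E\big[(a\cdot X_t(\tau))(a\cdot X_t(\tau'))\big]
&=\frac{C_H}\pi(xx')^\theta\operatorname{Re}\int_0^\infty\omega^{\theta-1}e^{-z\sqrt\omega}\dd\omega\\
&=\frac{2C_H\Gamma(2\theta)}\pi(xx')^\theta\operatorname{Re}z^{-2\theta}.
\end{align*}
This depends only on $\tau-\tau'$. So $a\cdot X_t$ is a centred stationary Gaussian process whose law does not depend on $(t,a)$. Its variance is
\begin{equation}\label{eq:kappa}
\kappa_\theta^2=\frac{2^{1-\theta}}\pi\,\Gamma(2\theta)\,\Gamma(2H+1)\sin(\pi H)>0.
\end{equation}
Since $|z|^2=x^2+x'^2$, its covariance is bounded in modulus by
\begin{equation}\label{eq:cov}
\kappa_\theta^2\,\big(\cosh(\tau-\tau')\big)^{-\theta}.
\end{equation}

The next lemma is uniform in time and in the direction $a$, so it can be applied to the random vector $a_i(t)$. The scheme of its proof, a small ball estimate followed by a union bound over a grid, goes back to the proof in \cite{DEK} that Brownian paths are nowhere differentiable.

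\begin{lemma}\label{le:unif}
There are deterministic constants $0<\tau_0\le1\le\tau_1$ and $\eta>0$ such that the variables
\[
I_j(t,a)=\int_0^{\tau_0}e^{(\theta-1)s}\,a\cdot X_t(j\tau_1+s)\dd s,\qquad j\ge1,
\]
have the following property. Almost surely, for all sufficiently large $m$,
\[
\frac1m\sum_{j=1}^m|I_j(t,a)|\ge\eta|a|\qquad\text{for all }t\in[0,T],\ a\in\R^N.
\]
In particular, $I_j(t,a)\to0$ as $j\to\infty$ is possible only for $a=0$.
\end{lemma}

\begin{proof}
We may assume $|a|=1$. The variables $I_j(t,a)$ have a common variance $v$, which does not depend on $\tau_1$. Since $v/\tau_0^2\to\kappa_\theta^2$ as $\tau_0\to0$, we can fix $\tau_0$ with $v>0$. By \eqref{eq:cov} we can then fix $\tau_1$ so large that $\sum_{j'\ne j}|\E I_jI_{j'}|\le v/2$ for all $j$.

The covariance matrix of $(I_1,\dots,I_m)$ now has all its eigenvalues at least $v/2$. The density of this vector is therefore bounded by $(\pi v)^{-m/2}$. The $\ell^1$-ball of radius $2\eta m$ in $\R^m$ has volume $(4\eta m)^m/m!\le(4e\eta)^m$. Hence, for each $(t,a)$,
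\begin{equation}\label{eq:small}
\mathbb P\Big(\sum_{j=1}^m|I_j(t,a)|\le2\eta m\Big)\le\Big(\frac{4e\eta}{\sqrt{\pi v}}\Big)^m.
\end{equation}

Fix $\alpha\in(0,H)$ and $\mu>2H\tau_1/\alpha$. Choose a deterministic $e^{-\mu m}$-net of $[0,T]\times\{|a|=1\}$ with $O(e^{\mu Nm})$ points. Choose $\eta$ so small that $4e\eta\,e^{\mu N}<\sqrt{\pi v}$. By \eqref{eq:small} and the Borel--Cantelli lemma, almost surely and for all large $m$, the sum exceeds $2\eta m$ at every point of the net.

By \eqref{eq:Xcont}, moving $(t,a)$ to a nearest point of the net changes each $I_j$, $j\le m$, by at most $Ce^{(2H\tau_1-\mu\alpha)m}$. This is smaller than $\eta$ for large $m$.
\end{proof}

\subsection*{Proof of Theorem \ref{th:main}}

We work on the event where \eqref{eq:Z}, Proposition \ref{pr:flow} and Lemma \ref{le:unif} hold, the last for each $\nu$ with $\nu>2H$. We use Lemma \ref{le:dec} with $r=\max(p,2)$.

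\smallskip
(1) By Lemma \ref{le:dec} and \eqref{eq:L}, it suffices to show for each $i$ that
\begin{equation}\label{eq:need}
\xi_i\in C_0^\zeta\quad\text{for some }\zeta>\frac{\nu_i}2-\frac1{2p}.
\end{equation}
Indeed, we may then take $\zeta<\nu_i/2$, and $x^{2\zeta-\nu_i}\in L^p(0,\frac12)$.

If some active node is noisy, then $H>1-\frac1{2p}$, and Lemma \ref{le:nodes}(2) gives \eqref{eq:need} in all nodes. If no active node is noisy, Lemma \ref{le:nodes}(3) gives \eqref{eq:need} in the active nodes. For the passive nodes there are then two cases. If one of them is noisy, we have $H>\frac12-\frac1{2p}$ and use Lemma \ref{le:nodes}(2). If none is noisy, then $\xi_i=d_i^{-1}(K_iu_0+g_i(q))\in C_0^\beta$, and $\beta>\frac12$.

\smallskip
(2) Write $\theta=\theta_i$, assume $\theta p\ge1$, and fix $t\in(0,T]$. The estimate of Lemma \ref{le:nodes}(1) extends to all $s<0$, with a constant depending on $t$. Indeed, for such $s$ its left-hand side is at most $C(1+|s|)^\zeta$ by \eqref{eq:Z}, while $t-s=t+|s|$. We apply \eqref{eq:L} to the path $s\mapsto\xi_i(s)-a_i(t)\cdot Z(s)$ and obtain
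\[
\big|x^\theta L_{\nu_i}\xi_i(t,x)-a_i(t)\cdot X_t(\tau)\big|\le C_te^{-2(\zeta-H)\tau},\qquad x=e^{-\tau}.
\]
Since $\theta p\ge1$, every measurable $w$ satisfies
\begin{equation}\label{eq:change}
\int_1^\infty|e^{-\theta\tau}w(e^{-\tau})|^p\dd\tau=\int_0^{1/e}x^{\theta p-1}|w(x)|^p\dd x\le\|w\|_{L^p(0,1/2)}^p.
\end{equation}
Put $Y_e(\tau)=x^\theta u_e''(t,x)$. The last two estimates and Lemma \ref{le:dec} give
\begin{equation}\label{eq:key}
Y_e-a_i(t)\cdot X_t\in L^p(1,\infty).
\end{equation}

Suppose that $u_e''(t)\in L^p(0,\frac12)$. Then $Y_e\in L^p(1,\infty)$ by \eqref{eq:change}, and so $a_i(t)\cdot X_t\in L^p(1,\infty)$. It follows that $I_j(t,a_i(t))\to0$. By Lemma \ref{le:unif}, $a_i(t)=0$.

\smallskip
(3) Here $\theta=2-2H\ge1$, so \eqref{eq:key} holds. With $x_j=e^{-j\tau_1}$, a change of variables gives
\[
\int_0^{\tau_0}e^{(\theta-1)s}Y_e(j\tau_1+s)\dd s=x_j^{\theta-1}\big(u_e'(t,x_j)-u_e'(t,e^{-\tau_0}x_j)\big).
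\]
We sum over $e\in\mE_i$. By \eqref{eq:key}, the left-hand side becomes $d_iI_j(t,a_i(t))+o(1)$. If the flux has a finite limit, the right-hand side tends to zero. Again Lemma \ref{le:unif} gives $a_i(t)=0$.

\smallskip
It remains to deduce the equivalence. If $H>H_p$, then $u$ is strong by (1). Suppose that $H\le H_p$. If some active node $\mv_i$ is noisy, then $\theta_ip\ge1$ and $a_i\not\equiv0$. Otherwise some passive node $\mv_i$ is noisy, $\theta_ip\ge1$, and $a_i=c_i(q)/d_i\not\equiv0$. In both cases $a_i$ is continuous, so it is nonzero on an interval of times. By (2), $u$ is not strong in $L^p$. \qed

\section{Behaviour near the nodes}\label{sec:layer}

We now measure the singularity that appears at and below the threshold. Let $\mathcal N$ be a standard normal variable, and let $\kappa_\theta$ be given by \eqref{eq:kappa}.

\begin{theo}\label{th:layer}
In the setting of Theorem \ref{th:main}, let $\theta_ip\ge1$ and $e\in\mE_i$. For each fixed $t\in(0,T]$, almost surely,
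\[
\lim_{\varepsilon\to0}\frac1{\log(1/\varepsilon)}\int_\varepsilon^{1/2}\big|x^{\theta_i}u_e''(t,x)\big|^p\,\frac{\mathrm dx}x
=\kappa_{\theta_i}^p\,|a_i(t)|^p\,\E|\mathcal N|^p.
\]
\end{theo}

\begin{proof}
A centred stationary Gaussian process whose covariance is continuous and tends to zero is ergodic \cite{Ma}. By \eqref{eq:cov} and Birkhoff's theorem, almost surely,
\[
\lim_{\tau\to\infty}\frac1\tau\int_1^\tau|a\cdot X_t(s)|^p\dd s=\kappa_{\theta_i}^p|a|^p\,\E|\mathcal N|^p
\]
for all $a\in\mathbb Q^N$. Minkowski's inequality extends this to all $a\in\R^N$ on the same event, and in particular to $a=a_i(t)$. By \eqref{eq:key} and Minkowski's inequality again, we may replace $a_i(t)\cdot X_t$ by $Y_e$. The substitution $x=e^{-s}$ completes the proof.
\end{proof}

At the endpoint $H=\frac34$ of the range in \cite{BM}, the divergence is therefore exactly logarithmic. On an edge at an active node, for each $t\in(0,T]$ and almost surely,
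\[
\int_\varepsilon^{1/2}|u_e''(t,x)|^2\dd x=\Big(\frac{3}{4\sqrt\pi}\,|c_i(q(t))|^2+o(1)\Big)\log\frac1\varepsilon.
\]

Singularities caused by boundary noise can be compensated by a weight, as was done in \cite{AB} for Dirichlet white noise. In our setting the exact exponent is as follows. Let $\operatorname{dist}(x)$ be the distance from $x\in\G$ to the set of nodes.

\begin{cor}
In the setting of Theorem \ref{th:main}, let $\delta\ge0$. Almost surely,
\[
\int_0^T\|\operatorname{dist}^\delta u''(t)\|_{L^p}^2\dd t<\infty\quad\text{if and only if}\quad H>H_p-\frac\delta2.
\]
\end{cor}

\begin{proof}
With the weight, the requirement in \eqref{eq:need} becomes $\zeta>0$ and $\zeta>\frac{\nu_i}2-\frac1{2p}-\frac\delta2$. If $H>H_p-\frac\delta2$, it follows from Lemma \ref{le:nodes} by the same distinction of cases.

If $H\le H_p-\frac\delta2$, there is a node with $a_i\not\equiv0$ and $\theta_ip-1\ge\delta p$. By the identity in \eqref{eq:change}, $x^\delta u_e''(t)\in L^p(0,\frac12)$ implies $Y_e\in L^p(1,\infty)$. By \eqref{eq:key} and Lemma \ref{le:unif}, this is impossible at every $t>0$ with $a_i(t)\ne0$.
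\end{proof}

\begin{rem}
Smooth coefficients of faster growth, such as a cubic reaction term or an affine intensity, can be cut off outside a bounded set. All the results apply to the truncated system, whose solution solves the original one until it leaves that set. We make no claim of global existence for such coefficients.
\end{rem}

\end{document}
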